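\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Uncomputability of the Capacity Region for the Class of Less Noisy Broadcast Interference Channels with Strong Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a two-receiver broadcast channel whose second receiver also hears a point-to-point transmitter. Liu and Erkip stated a single-letter capacity formula for the discrete memoryless case in which this receiver is interference-oblivious less noisy and the interference is strong. We prove that no algorithm, given a channel of this class with rational transition probabilities and arbitrary finite alphabets, computes its capacity region to a prescribed accuracy. The formula therefore fails, and no computable formula can replace it. For the vector Gaussian counterpart, with input covariance constraints and arbitrarily many antennas, no algorithm attains any fixed additive gap. The proofs combine $\mathrm{MIP}^*=\mathrm{RE}$ with a new low-SNR extremal inequality whose error is uniform in the block length. For the opposite order, interference-cognizant less noisy, we show that the strong interference regime contains, to any accuracy, the sum capacity problem of every discrete memoryless one-sided interference channel.
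\end{abstract}

\section{Introduction}
The broadcast channel and the interference channel each have a regime in which a receiver can decode everything it hears, and there capacity is known. These are the less noisy regime \cite{KM} and the strong interference regime \cite{CEG}. In general, the classical single-letter schemes for both channels are suboptimal \cite{NXY,HLL}. One would still expect a network assembled from the two solved cases to be solvable.

Liu and Erkip \cite{LE,LEj} studied such a network as a model of a macro cell next to a femto cell; other interference patterns appear in \cite{SP}. In their broadcast interference channel (BIC), one of two broadcast receivers is disturbed by a point-to-point link. They introduced two ways of ordering the broadcast receivers. For the \emph{interference-oblivious} order with strong interference, they stated that superposition coding gives a single-letter capacity region \cite[Theorem 5]{LE}. For the \emph{interference-cognizant} order, they treated very strong interference and argued that there is no separate strong regime to solve.

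We show that the capacity region of the first class cannot be computed by any algorithm (Theorem \ref{dm}), although deleting any one of the three messages leaves a classical problem with a single-letter answer. The same happens for Gaussian channels with an unrestricted number of antennas (Theorem \ref{gauss}). For the second order, we show that the usual strong interference condition leaves a problem as hard as the general one-sided interference channel (Theorem \ref{cog}).

Uncomputability has recently been proved for other networks. The closest work is that of Wydaeghe \cite{W}, who treats scalar Gaussian networks with many users or relays by representing the projections of a nonlocal game \cite{MIP} as signal subspaces in a block of channel uses. We use that representation too. The introduction of \cite{W} also reports uncomputability results for discrete one-sided and deterministic interference channels. These results do not cover the regime above, and the construction in \cite{W} adds two users for each projection. Here all projections must be tested by two transmitters and three receivers, subject to both ordering conditions. Our main new tool is a converse that reduces arbitrary codebooks to their covariance matrices (Theorem \ref{ext}). The gain it measures comes from the interferer cancelling the statistical structure of the broadcast signal, an effect related to the perturbations of Abbe and Zheng \cite{AZ}.

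Section II gives the model and Section III the two main tools. Discrete memoryless channels are treated in Section IV and Gaussian channels in Section V. Section VI concludes.

\emph{Notation}: Logarithms are natural. $D(X\|Y)$ is the divergence between the laws of $X$ and $Y$. The Euclidean or operator norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$ and the trace norm is $\|\cdot\|_1$. We use Shearer's inequality in the following form. If a random set $\mathcal S$, independent of $(X^m,U)$, contains each index with probability $p$, then
\begin{equation}\label{shearer}
H(X_{\mathcal S}|\mathcal S,U)\ge pH(X^m|U).
\end{equation}

\section{Channel Model}
A discrete memoryless BIC (DM-BIC) has finite alphabets and transition law $p(y_1|x_1)p(y_2|x_1,x_2)p(y_3|x_2)$. The messages $W_1,W_2,W_3$ are independent and uniform. Transmitter 1 encodes $(W_1,W_2)$, transmitter 2 encodes $W_3$, and receiver $j$ wants $W_j$. Let $\mathcal C$ be the capacity region for vanishing average error probability, and for $\lambda>0$ put
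\[
C_\lambda=\max_{(R_1,R_2,R_3)\in\mathcal C}(\lambda R_1+R_2+R_3).
\]

\begin{definition}[\cite{LE}]
The interference-oblivious less noisy condition $Y_1\prec_oY_2$ is $I(U;Y_1)\le I(U;Y_2)$. The interference-cognizant less noisy condition $Y_1\succ_cY_2$ is $I(U;Y_1)\ge I(U;Y_2|X_2)$. Interference is \emph{strong} if $I(X_2;Y_2|X_1)\ge I(X_2;Y_3)$ and \emph{very strong} if $I(X_2;Y_2)\ge I(X_2;Y_3)$. Each inequality is required for all $p(u,x_1)p(x_2)$.
\end{definition}

\begin{definition}
To \emph{approximate $\mathcal C$ within $c$} is to output a rational polytope at Hausdorff distance at most $c$ from $\mathcal C$ in the maximum norm. The region is \emph{computable on a class} if one algorithm does so for every rational $c>0$ and every channel of the class with rational parameters.
\end{definition}

Such an approximation determines $C_\lambda$ within $(\lambda+2)c$.

\section{A Matrix Problem and an Extremal Inequality}
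Let $Q$ and $M$ be symmetric $d\times d$ matrices with $0\prec Q\prec I$. For block length $n$, put $N=dn$. A $d\times d$ matrix acts on $\mathbb R^N=\mathbb R^d\otimes\mathbb R^n$ through its tensor product with $I_n$. We write $\tr$ for the trace on $\mathbb R^N$ and $\tr_d$ for the trace on $\mathbb R^d$. Determinants are always of size $d$. Define
\begin{equation}\label{omega}
\omega=\omega(Q,M)=\sup_n\ \max_{0\preceq K\preceq Q\otimes I_n}\frac1n\tr(K^2+MK).
\end{equation}
Taking $K=0$ shows that $\omega\ge0$.

\begin{lemma}\label{matrix}
From a Turing machine one can compute rational $Q,M$ as above and rationals $\omega_-<\omega_+$ such that $\omega\ge\omega_+$ if the machine halts and $\omega\le\omega_-$ otherwise.
\end{lemma}
\begin{IEEEproof}
See App. \ref{appA}.
\end{IEEEproof}

From now on $Q,M$ are rational and $\eps>0$ is below a threshold computable from them. Constants in $O(\cdot)$ are computable from $Q,M$. They never depend on $\eps$, on $n$ or on an input law.

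Let $A=I+\frac\eps2M\succ0$. For independent $\xi,\zeta\in\mathbb R^N$ with covariances $K,K'$, and independent noises $G\sim\mathcal N(0,I)$ and $Z\sim\mathcal N(0,I-Q)$, define
\begin{align*}
\Psi(\xi,\zeta)={}&h(\xi+\zeta+Z)-h(G)\\
&-\tfrac1\eps I(\xi;\sqrt\eps\,\xi+G)+\tfrac12\tr A(Q-K').
\end{align*}
This is invariant under translations of $\xi$ and $\zeta$. After centering both, put
\[
\Delta=D(\xi+\zeta+Z\|G),\qquad D_\eps=D(\sqrt\eps\,\xi+G\|G).
\]
The entropy difference in $\Psi$ equals $\frac12\tr(K+K'-Q)-\Delta$, and the mutual information equals $\frac\eps2\tr K-D_\eps$. Hence
\begin{equation}\label{psi}
\Psi=-\Delta+\tfrac1\eps D_\eps+\tfrac\eps4\tr M(Q-K').
\end{equation}

\begin{theorem}\label{ext}
For every $n$ and all independent $\xi,\zeta\in\mathbb R^N$ with $\xi$ finitely supported and $\E\|\zeta\|^2<\infty$,
\[
\tfrac1n\Psi(\xi,\zeta)\le\tfrac\eps4\,\omega+O(\eps^{5/4}).
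\]
For $\xi\sim\mathcal N(0,K)$ and $\zeta\sim\mathcal N(0,Q-K)$ with $0\preceq K\preceq Q$,
\[
\Psi(\xi,\zeta)=\tfrac\eps4\tr(K^2+MK)+O(\eps^2n).
\]
\end{theorem}
\begin{IEEEproof}
See App. \ref{appB}; we outline the idea. For a fixed input law, $D_\eps\sim\frac{\eps^2}4\tr K^2$ is the usual low-SNR expansion. It is not uniform in $n$, since a long codebook may be decodable at SNR $\eps$. A law that maximizes $\Psi$, however, has small maximal correlation with its noisy observation. We use this and a Hermite expansion in the noise to recover the expansion uniformly.
\end{IEEEproof}

\section{The DM-BIC under Partial Order Conditions and Strong Interference}
We begin with the interference-oblivious order.

\begin{theorem}\label{dm}
From a Turing machine one can compute a DM-BIC with rational transition probabilities, and rationals $\lambda>0$ and $r_-<r_+$, such that:
\begin{enumerate}
\item $Y_3=X_2$, and $X_2$ is a function of $(X_1,Y_2)$. In particular, interference is strong.
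\item For every $p(x_2)$, the channel $p(y_1|x_1)$ is stochastically degraded with respect to $\sum_{x_2}p(x_2)p(y_2|x_1,x_2)$. In particular, $Y_1\prec_oY_2$.
\item $C_\lambda\ge r_+$ if the machine halts, and $C_\lambda\le r_-$ otherwise.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
On the class of DM-BICs with $Y_1\prec_oY_2$ and strong interference, $\mathcal C$ is not computable. Nor can an algorithm, given the channel and $\lambda$, list upper bounds that converge to $C_\lambda$.
\end{corollary}
\begin{IEEEproof}
Either algorithm would certify $C_\lambda<r_+$ exactly for the machines that do not halt.
\end{IEEEproof}

The formula of \cite[Theorem 5]{LE} is computable, because its auxiliary variable obeys the usual cardinality bound. It is therefore not the capacity region on this class. Adding time-sharing or further auxiliaries of computably bounded size does not repair it, and neither does passing to a block length computable from the channel. Descriptions with unbounded auxiliaries, as in \cite{Li}, are not excluded.

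\begin{remark}
The converse in \cite{LE} breaks at its Lemma 7, which asserts $I(Y_2^{i-1};Y_{2,i}|W)\ge I(Y_1^{i-1};Y_{2,i}|W)$. Let all symbols be signs, with $\E[Y_1|x_1]=x_1/3$ and $\E[Y_2|x_1,x_2]=(x_1+x_2)/2$. A sign drawn with mean $(2Y_2-\E X_2)/3$ simulates $Y_1$, so $Y_1\prec_oY_2$. Over two uses, let the transmitters send $(s,s)$ and $(s',-s')$, where $s,s'$ are independent fair signs. Then $Y_{2,1}$ and $Y_{2,2}$ are independent, while $\E[Y_{1,1}Y_{2,2}]=1/6$. The assertion fails for constant $W$.
\end{remark}

\subsection{Proof of Theorem \ref{dm}}
Take $Q,M$ from Lemma \ref{matrix}. For a large even integer $L$, set
\[
\eps=L^{-4},\quad \lambda=1/\eps,\quad \delta=\eps^2,\quad \mathcal A=\delta\mathbb Z\cap[-L,L].
\]
Let $k=d+2d^2$ and define $\varphi:\mathbb R^d\to\mathbb R^k$ by
\[
\varphi(x)=\big(\sqrt\eps\,x,\ \tfrac\eps2xx^T,\ \tfrac\eps2xx^T\big).
\]
Choose a rational $\beta>0$ with
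\[
\gamma:=\beta^2/(k+1)\in[1-2\eps^{1/8},\,1-\eps^{1/8}].
\]
An auxiliary channel maps $\xi\in\mathcal A^d$ to $T=(a,b)$. The index $a$ is uniform on $\{0,\dots,k\}$. If $a=0$ then $b=1$, and otherwise $b$ is a sign with mean $\beta\varphi_a(\xi)=O(1/L)$. Let $T_0$ denote the output for $\xi=0$.

Define the cost
\begin{equation}\label{cost}
c(\xi,\zeta)=\tfrac12\xi^TQ^{-1}\xi+\tfrac12\zeta^TQ^{-1}\zeta+\tfrac\eps4\zeta^TM\zeta.
\end{equation}
For small $\eps$ it satisfies $c(\xi,\zeta)\ge\frac12\|\xi\|^2$. Choose $m$ with $\ln m\ge c$ on $\mathcal A^d\times\mathcal A^d$. For each pair in this set, choose a rational law on $\mathbb Z_m$ whose entropy is within $\eps^2$ of $c(\xi,\zeta)$, and let $Z_{\xi,\zeta}$ be noise with that law.

The DM-BIC has inputs
\[
X_1=(\xi,\sigma,\nu)\in\mathcal A^d\times\{\pm1\}\times\mathbb Z_m,\qquad X_2=\zeta\in\mathcal A^d,
\]
and outputs
\[
Y_1=(a,\sigma b),\quad Y_2=(\xi+\zeta,\ \sigma,\ \nu+Z_{\xi,\zeta}),\quad Y_3=\zeta.
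\]
Its transition probabilities are rational, and property 1 is clear.

For property 2, fix the law of $\zeta$. Receiver 2 can form $w=\xi+\zeta-\E\zeta$ and $ww^T-\Cov(\zeta)$. Given $X_1$, these have means $\xi$ and $\xi\xi^T$. They yield an unbiased estimate $\hat\varphi$ of $\varphi(\xi)$ with entries $O(1/L)$. The receiver draws $(a,b)$ using $\hat\varphi$ in place of $\varphi(\xi)$ and outputs $(a,\sigma b)$. This has law $p(y_1|x_1)$.

Property 3 needs two lemmas. For independent $\xi,\zeta\in\mathcal A^N$, let $T^n$ be the output of $n$ uses of the auxiliary channel with input $\xi$. Read (\ref{cost}) on $\mathbb R^N$, and put
\begin{align*}
\Phi(\xi,\zeta)&=H(\xi+\zeta)+\lambda D(T^n\|T_0^n)-\E c(\xi,\zeta),\\
\Phi^*&=\sup_n\max_{\xi,\zeta}\tfrac1n\Phi(\xi,\zeta).
\end{align*}

\begin{lemma}\label{coding}
$C_\lambda=\frac{\lambda\ln2}{k+1}+\ln m+\Phi^*+O(\eps^2)$.
\end{lemma}
\begin{IEEEproof}
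See App. \ref{appC}.
\end{IEEEproof}

\begin{lemma}\label{disc}
$\Phi^*=c_0+\frac\eps4\omega+O(\eps^{9/8})$, where
\[
c_0=\tfrac12\ln\det(2\pi Q)-d\ln\delta-\tfrac\eps4\tr_d(MQ).
\]
\end{lemma}
\begin{IEEEproof}
See App. \ref{appD}.
\end{IEEEproof}

Thus $C_\lambda$ equals an explicit computable number plus $\frac\eps4\omega+O(\eps^{9/8})$. Choose $L$ so that the error is below $\eps(\omega_+-\omega_-)/16$. The halting and non-halting cases are then separated by a computable interval of positive length. Any rationals $r_-<r_+$ inside it complete the proof. \hfill\IEEEQED

\subsection{The Interference-Cognizant Order}
\begin{theorem}\label{cog}
Let $p(y|x,x_2)p(y_3|x_2)$ be a discrete memoryless one-sided interference channel with sum capacity $C_{\rm sum}$, and let $m\ge1$ be an integer. One can construct a DM-BIC with $Y_1\succ_cY_2$ and strong interference, rational if the given channel is, such that
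\[
0\le C_{1/m}-\ln|\mathcal X_2|-C_{\rm sum}\le\tfrac1m\ln|\mathcal X|.
\]
\end{theorem}
\begin{IEEEproof}
Identify $\mathcal X_2$ with $\mathbb Z_q$. Let $X_1=(X,S)$ with $S\in\mathbb Z_q^m$. The channel draws $J$ uniformly from $\{1,\dots,m\}$ and outputs
\[
Y_1=X_1,\qquad Y_2=(Y,\ J,\ X_2+S_J),
\]
together with the given $Y_3$. Since $Y_1=X_1$, we have $Y_1\succ_cY_2$. Since $(X_1,Y_2)$ determines $X_2$, interference is strong. Sending $W_1$ on $S$ at rate $m\ln q$, alongside a code for the given channel, proves the lower bound.

For the upper bound, Fano's inequality gives
\[
nR_1\le n\ln|\mathcal X|+H(S^n|W_2,X^n)+o(n).
\]
Given $(W_2,X^n)$, the keys $S^n$ are independent of $(X_2^n,Y^n)$. By (\ref{shearer}),
\begin{align*}
I(W_2;Y_2^n)&\le I(X^n;Y^n)+n\ln q-H(S_J^n|J^n,W_2,X^n)\\
&\le I(X^n;Y^n)+n\ln q-\tfrac1mH(S^n|W_2,X^n).
\end{align*}
Also $nR_3\le I(X_2^n;Y_3^n)+o(n)$. Treating interference as noise on blocks shows that $I(X^n;Y^n)+I(X_2^n;Y_3^n)\le nC_{\rm sum}$. Adding the three rate bounds with weights $1/m,1,1$ finishes the proof.
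\end{IEEEproof}

\begin{remark}
With uniform keys independent of $X$, we have $I(X_2;Y_2)=I(X_2;Y)$. So the interference is strong but not very strong whenever $I(X_2;Y)<I(X_2;Y_3)$ for some product input. As reported in \cite[Sec. 1]{W}, Peng proved that no algorithm approximates the sum capacity of all discrete memoryless one-sided interference channels within one bit. Given that theorem, $\mathcal C$ is also not computable on the class with $Y_1\succ_cY_2$ and strong interference. We take Peng's statement from \cite{W} and use it nowhere else.
\end{remark}

\section{The Vector Gaussian BIC under Strong Interference}
Now let all signals lie in $\mathbb R^d$, with
\[
Y_1=X_1+Z_1,\quad Y_2=X_1+X_2+Z_2,\quad Y_3=X_2+Z_3.
\]
The noises $Z_j\sim\mathcal N(0,\Lambda_j)$, $\Lambda_j\succ0$, are independent and memoryless. The inputs satisfy $\frac1n\sum_i\E X_{j,i}X_{j,i}^T\preceq\Sigma_j$. We impose
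\begin{equation}\label{regime}
\Lambda_3=\Lambda_2,\qquad \Lambda_1\succeq\Lambda_2+\Sigma_2.
\end{equation}
The first condition makes interference strong. The second makes receiver 2 the better receiver even when it treats Gaussian interference as noise.

\begin{theorem}\label{gauss}
For no constant $c$ is there an algorithm that approximates $\mathcal C$ within $c$ for all $d$ and all vector Gaussian BICs with rational matrices satisfying (\ref{regime}).
\end{theorem}
\begin{IEEEproof}
Taking $r$ parallel copies, with block diagonal noise covariances and constraints, preserves (\ref{regime}) and turns $\mathcal C$ into $r\mathcal C$. Indeed, independent centered codes can be used on the copies, and a code for the copies is a code $r$ times as long for the original. So it suffices to show that $\mathcal C$ is not computable on this class.

Take $Q,M$ from Lemma \ref{matrix} and a small rational $\eps$. Set $\lambda=1/\eps$, $\Lambda_1=\lambda I$, $\Lambda_2=\Lambda_3=I-Q$, $\Sigma_1=I$ and $\Sigma_2=\Sigma\preceq2I$. Then (\ref{regime}) holds. Define
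\begin{align*}
\Gamma(\Sigma)={}&C_\lambda-\tfrac12\tr_dA(\Sigma-Q)\\
&-\tfrac d{2\eps}\ln(1+\eps)+\tfrac12\ln\det(I-Q).
\end{align*}
Fano's inequality and $I(X_2^n;Y_3^n)=I(X_2^n;Y_2^n|X_1^n)$ give, up to $o(n)$,
\begin{align*}
nR_1&\le\tfrac N2\ln(1+\eps)-I(X_1^n;Y_1^n|W_1),\\
n(R_2+R_3)&\le h(Y_2^n|W_1)-h(Z_2^n).
\end{align*}
Apply Theorem \ref{ext} for each value of $W_1$, with $\xi=X_1^n$ and $\zeta=X_2^n$. Since $\tr AK'\le n\tr_dA\Sigma$, we obtain
\[
\Gamma(\Sigma)\le\tfrac\eps4\omega+O(\eps^{5/4}).
\]

Conversely, fix $n$ and $0\preceq K\preceq Q$. Code over blocks of $n$ uses with independent
\[
U\sim\mathcal N(0,I-K),\quad\xi\sim\mathcal N(0,K),\quad\zeta\sim\mathcal N(0,Q-K),
\]
carrying $W_1,W_2,W_3$ respectively. Send $U+\xi$ and $\zeta$. Receiver 1 decodes $U$. Receiver 2 sees $U$ in Gaussian noise of covariance $I\preceq K+\lambda I$, so it decodes $U$ too, and then decodes $\xi$ with $\zeta$ as noise. Receiver 3 decodes $\zeta$. The rates meet the two displayed bounds with $U$ in place of $W_1$. Let $\Sigma\preceq I$ be the time-averaged covariance of $\zeta$. By Theorem \ref{ext},
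\[
\Gamma(\Sigma)\ge\tfrac\eps{4n}\tr(K^2+MK)-O(\eps^2).
\]

Choose a finite set of rational matrices $0\preceq\Sigma'\preceq2I$ such that every $0\preceq\Sigma\preceq I$ satisfies $\Sigma\preceq\Sigma'\preceq\Sigma+\eps^2I$ for one of them. As $C_\lambda$ is monotone in $\Sigma$, the maximum of $\Gamma$ on this set is $\frac\eps4\omega+O(\eps^{5/4})$. Computing $\mathcal C$ would thus compute $\omega$ to any accuracy, contrary to Lemma \ref{matrix}.
\end{IEEEproof}

\section{Conclusion}
The interference-oblivious order compares the receivers one channel use at a time. Over a block, the interferer can hide the correlations of the broadcast signal from receiver 2 while receiver 1 still profits from them. We showed that choosing these correlations optimally is an uncomputable problem, even under strong interference. Our theorems rule out one algorithm for a whole class, with alphabets or antenna numbers unbounded. They do not exhibit a single channel with noncomputable capacity, and they do not address the scalar Gaussian BIC.

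\appendices
\section{Proof of Lemma \ref{matrix}}\label{appA}
On real $n\times n$ matrices, let $\tau$ be the normalized trace and $\|B\|_2^2=\tau(B^TB)$. Projections are orthogonal, and $P^\perp=I-P$. A measurement is a family of positive semidefinite matrices with sum $I$.

We use $\mathrm{MIP}^*=\mathrm{RE}$ \cite{MIP} in the following form; see \cite[Sec. 4]{W} for the passage to real matrices and traces. From a Turing machine one can compute two disjoint finite question sets, an answer set of size $\ell$, a law $\pi(x,y)$ on question pairs, and a list of losing tuples $(x,y,i,j)$ with $\pi(x,y)>0$, such that:
\begin{itemize}
\item If the machine halts, there are projective measurements $(P^x_i)_i$ on some $\mathbb R^n$, one for each question, with $\tau(P^x_iP^y_j)=0$ for all losing tuples.
\item Otherwise, all measurements $(E^x_i)_i$ on any $\mathbb R^n$ satisfy $\sum_{\rm losing}\pi(x,y)\tau(E^x_iE^y_j)\ge\frac12$.
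\end{itemize}
In this appendix, constants in $O(\cdot)$ are computable from the game.

\textit{Step 1: Unconstrained projections.}
This step is a simple case of known reductions; compare \cite{MSS,CCT}. For arbitrary projections $P^x_i$, with $x$ ranging over all questions, let $S_x=\sum_iP^x_i$ and
\[
F=\sum_x\|S_x-I\|_2^2+\sum_{\rm losing}\tau(P^x_iP^y_j)\ge0.
\]
If the machine halts, then $\inf F=0$.

Suppose $F\le\kappa^2$ with $\kappa=1/(10\ell^2)$. The matrix $B_x=\max(S_x,I)^{-1/2}$ satisfies $\|B_x-I\|_2\le\kappa/2$. The matrices $B_xP^x_iB_x$ sum to $\min(S_x,I)$. Adding $(I-S_x)_+$ to one of them gives a measurement with $\|E^x_i-P^x_i\|_2\le2\kappa$. These measurements lose with probability at most $\kappa^2+4\ell^2\kappa<\frac12$. Hence $\inf F\ge\kappa^2$ if the machine does not halt.

Relabel the projections $P_1,\dots,P_d$. In $F$, each $\tau(P_aP_b)$ with $a<b$ has a nonnegative coefficient, and
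\[
2\tau(P_aP_b)=\tau(P_a)+\tau(P_b)-\|P_a-P_b\|_2^2.
\]
So we can compute rationals $f_0$, $h_a$ and $w_{ab}\ge0$ with
\begin{equation}\label{F}
f_0-F=\sum_{a<b}w_{ab}\|P_a-P_b\|_2^2+\sum_ah_a\tau(P_a).
\end{equation}

\textit{Step 2: One projection.}
Let $Q=\operatorname{diag}(q_a)$ with $q_a=a/(d+1)$, and put $g_{ab}=(q_a-q_b)^2$. Let $E=(e_{ab})$ be symmetric with zero diagonal and $e_{ab}=\sqrt{w_{ab}/g_{ab}}$ for $a<b$. For small $\theta>0$, define $M$ by
\[
Q^{1/2}MQ^{1/2}=-Q^2+\theta\,(g_{ab}e_{ab})_{a,b}+\theta^2\operatorname{diag}(h_a).
\]
Substitute $K=Q^{1/2}PQ^{1/2}$ in (\ref{omega}), where $0\preceq P\preceq I$. The objective is convex, so a projection $P$ attains the maximum. Its $n\times n$ blocks satisfy $\tau(P_{aa})=\sum_b\|P_{ab}\|_2^2$, and the objective becomes
\begin{align*}
\Theta(P)={}&\sum_{a<b}g_{ab}\big[2\theta e_{ab}\tau(P_{ab})-\|P_{ab}\|_2^2\big]\\
&+\theta^2\sum_ah_a\tau(P_{aa}).
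\end{align*}
We claim that
\begin{equation}\label{pert}
\omega=\theta^2(f_0-\inf F)+O(\theta^3).
\end{equation}
For projections $P_a,P_b$, write $T_{ab}=P_aP_b^\perp+P_a^\perp P_b$. Then
\[
\tau(T_{ab})=\|T_{ab}\|_2^2=\|P_a-P_b\|_2^2.
\]

For the lower bound, let $P^0=\bigoplus_aP_a$ and $\Omega=EP^0-P^0E$, which is antisymmetric. The projection $P=\exp(\theta\Omega)P^0\exp(-\theta\Omega)$ has blocks $P_{aa}=P_a+O(\theta^2)$ and $P_{ab}=\theta e_{ab}T_{ab}+O(\theta^2)$ for $a\ne b$, in operator norm. By (\ref{F}), $\Theta(P)=\theta^2(f_0-F)+O(\theta^3)$.

For the upper bound, let $P$ maximize $\Theta$. From $\Theta(P)\ge\Theta(0)=0$, completing squares gives $\|P_{ab}\|_2=O(\theta)$ for $a\neq b$. Round the eigenvalues of $P_{aa}$ to $0$ or $1$ to get a projection $P_a$. Then
\[
\tau|P_{aa}-P_a|\le2\tau(P_{aa}-P_{aa}^2)=O(\theta^2).
\]
For $a\ne b$, the identity $P^2=P$ now gives
\[
P_{ab}=P_aP_{ab}+P_{ab}P_b+\Xi,\qquad\tau|\Xi|=O(\theta^2).
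\]
It follows that $P_aP_{ab}P_b=-P_a\Xi P_b$ and $P_a^\perp P_{ab}P_b^\perp=P_a^\perp\Xi P_b^\perp$. Therefore $\tau(P_{ab})=\tau(T_{ab}^TP_{ab})+O(\theta^2)$, and
\[
2\theta e_{ab}\tau(P_{ab})-\|P_{ab}\|_2^2\le\theta^2e_{ab}^2\|T_{ab}\|_2^2+O(\theta^3).
\]
Summing and using (\ref{F}) proves (\ref{pert}).

Choose a rational $\theta$ for which the error in (\ref{pert}) is below $\theta^2\kappa^2/8$. Since $|\omega(Q,M)-\omega(Q,M')|\le d\|M-M'\|$, we can make $M$ rational at a further error below $\theta^2\kappa^2/8$. The lemma holds with $\omega_+=\theta^2(f_0-\kappa^2/4)$ and $\omega_-=\theta^2(f_0-3\kappa^2/4)$. \hfill\IEEEQED

\section{Proof of Theorem \ref{ext}}\label{appB}
In the Gaussian case, $\Delta=0$ and $D_\eps=\frac12\tr(\eps K-\ln(I+\eps K))$. The second assertion follows from (\ref{psi}).

For the first assertion, fix $\zeta$. Replace the law $p$ of $\xi$ by one that maximizes $\Psi$ among laws on the same finite set, and then center $\xi$ and $\zeta$. Since $\omega\ge0$, we may assume $\Psi\ge0$. Write
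\begin{gather*}
V=\xi+\zeta+Z,\qquad S_t=\sqrt t\,\xi+G,\\
\mu_t=\E[\xi|S_t],\quad K_t=\Cov(\xi|S_t),\quad g(t)=\E\|\mu_t\|^2.
\end{gather*}
The minimum mean square error is $\tr K-g(t)$. The I-MMSE identity \cite{GSV} and the formula for the derivative of this error \cite{PP} state that
\begin{equation}\label{immse}
D_\eps=\tfrac12\int_0^\eps g(t)\,dt,\qquad g'(t)=\E\|K_t\|_F^2.
\end{equation}

\textit{Step 1: Maximal correlation.}
We use the perturbation method of \cite{GA}. As a function of $p$, $\Psi$ equals $I(\xi;V)-\eps^{-1}I(\xi;S_\eps)$ plus a constant. Let $\E f(\xi)=0$. Along $p(1+sf)$, the second derivative at $s=0$ is
\[
-\Var\E[f|V]+\eps^{-1}\Var\E[f|S_\eps],
\]
which must be nonpositive. For $t\le\eps$, $S_t$ is degraded with respect to $S_\eps$. Hence
\begin{equation}\label{mc}
\E\|\E[f(\xi)|S_t]\|^2\le\eps\,\E\|f(\xi)\|^2,\qquad t\le\eps.
\end{equation}
Summing over entries extends this to centered vector-valued $f$, and to centered matrix-valued $f$ with the Frobenius norm.

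Apply (\ref{mc}) at $t=\eps$ to the component of $\xi$ along a top eigenvector of $K$. Comparison with the best linear estimator gives $\eps\|K\|^2/(1+\eps\|K\|)\le\eps\|K\|$, so $\|K\|\le2$. Taking $f(\xi)=\xi$ now gives
\begin{equation}\label{gsmall}
g(t)\le2\eps N\quad(t\le\eps),\qquad D_\eps\le\eps^2N.
\end{equation}

\textit{Step 2: The sum is nearly white.}
Let $X=K+K'-Q$, so that $\Cov V=I+X$, and let $s=\|X\|_1/N$. We use the Gaussian maximum entropy bound, the inequality $x-\ln(1+x)\ge x^2/(2+2|x|)$, and convexity:
\[
\Delta\ge\tfrac12\tr\big(X-\ln(I+X)\big)\ge\frac{Ns^2}{4(1+s)}.
\]
On the other hand, $Q-K'=K-X$. So (\ref{psi}), (\ref{gsmall}) and $\Psi\ge0$ give $\Delta\le O(\eps)(1+s)N$. Thus $s/(1+s)=O(\sqrt\eps)$, and
\begin{equation}\label{white}
\|X\|_1=O(\sqrt\eps N),\qquad\Delta=O(\eps N).
\end{equation}
A law with mean $u$ has divergence at least $\|u\|^2/2$ from $\mathcal N(0,I)$. Since $\E[V|S_t]=\mu_t$, for every $t$ we get
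\[
\tfrac12g(t)\le\Delta+I(V;S_t)\le\Delta+\tfrac t2\tr K.
\]
At the larger SNR $r=\sqrt\eps$, this gives $g(r)=O(rN)$.

\textit{Step 3: Expansion in the noise.}
Fix $t\le\eps$ and let $\rho=\sqrt{t/r}$. Couple the observations by $S_t=\rho S_r+\sqrt{1-\rho^2}\,G'$, with $G'$ a fresh standard Gaussian. Then $g(t)=\E\langle\mu_t,\mu_r\rangle$.

Given $\xi$, the vectors $\mu_t$ and $\mu_r$ are functions of two standard Gaussian noises with correlation $\rho$. Put $m_t=\E[\mu_t|\xi]$ and $B_t=\E[K_t|\xi]$, and likewise for $r$. The Jacobian of $\mu_t$ with respect to $S_t$ is $\sqrt t\,K_t$. So, by Gaussian integration by parts, the Hermite coefficients of $\mu_t$ of degrees zero and one are $m_t$ and $\sqrt t\,B_t$. Degree $j$ enters the inner product with weight $\rho^j$, and $\rho\sqrt{tr}=t$. By Cauchy--Schwarz,
\begin{equation}\label{herm}
g(t)\le\E\langle m_t,m_r\rangle+t\,\E\tr(B_tB_r)+\rho^2\sqrt{g(t)g(r)}.
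\end{equation}
Bessel's inequality gives $\E\|m_r\|^2+r\,\E\|B_r\|_F^2\le g(r)=O(rN)$.

The last term of (\ref{herm}) is $O(\eps^{5/4}N)$, because $\rho^2\le\sqrt\eps$.

For the first term, $m_r$ is a centered function of $\xi$. By (\ref{mc}),
\begin{align*}
\E\langle m_t,m_r\rangle&=\E\langle\mu_t,\E[m_r|S_t]\rangle\\
&\le\sqrt{g(t)\,\eps\,g(r)}=O(\eps^{5/4}N).
\end{align*}

For the middle term, $\E K_t$ and $\E B_r$ both lie between $0$ and $K$. Applying (\ref{mc}) to $B_r-\E B_r$ gives
\begin{align*}
\E\tr(B_tB_r)={}&\tr(\E K_t\,\E B_r)\\
&+\E\tr\big(K_t\,\E[B_r-\E B_r|S_t]\big)\\
\le{}&\tr K^2+O\big(\sqrt{\eps Ng'(t)}\big).
\end{align*}
Finally, $\int_0^\eps\sqrt{g'(t)}\,dt\le\sqrt{\eps g(\eps)}=O(\eps\sqrt N)$. Integrating (\ref{herm}) and using (\ref{immse}), we obtain
\begin{equation}\label{Dbound}
D_\eps\le\tfrac{\eps^2}4\tr K^2+O(\eps^{9/4}N).
\end{equation}

\textit{Step 4: A feasible covariance.}
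Let $P=Q^{-1/2}KQ^{-1/2}$. Since $K\preceq Q+X$, we have $\tr(P-I)_+\le\|Q^{-1}\|\,\|X\|_1$. By (\ref{white}), the matrix $\hat K=Q^{1/2}\min(P,I)Q^{1/2}$ satisfies $0\preceq\hat K\preceq Q$ and $\|K-\hat K\|_1=O(\sqrt\eps N)$. As $\|K\|\le2$,
\begin{align*}
\tr K^2+\tr M(Q-K')&=\tr(\hat K^2+M\hat K)+O(\sqrt\eps N)\\
&\le n\omega+O(\sqrt\eps N).
\end{align*}
Insert this and (\ref{Dbound}) in (\ref{psi}), and drop $-\Delta$. \hfill\IEEEQED

\section{Proof of Lemma \ref{coding}}\label{appC}
The probability that $T_0$ takes a possible value $(a,b)$ depends only on $a$. Hence, for every input law,
\begin{equation}\label{HT}
H(T^n)=n\ln(2k+2)-\tfrac{n\ln2}{k+1}-D(T^n\|T_0^n).
\end{equation}

\textit{Achievability.}
Fix $n$ and independent $\xi,\zeta$. Let $\sigma^n$ and $\nu^n$ be uniform and independent of everything else. Use independent block codebooks for $\sigma^n$, $(\xi,\nu^n)$ and $\zeta$, carrying $W_1$, $W_2$ and $W_3$. Each receiver treats the other signals as noise. Since $Y_1^n$ is uniform, (\ref{HT}) gives
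\[
nR_1=I(\sigma^n;Y_1^n)=\tfrac{n\ln2}{k+1}+D(T^n\|T_0^n).
\]
The other rates are $nR_2=I(\xi,\nu^n;Y_2^n)$ and $nR_3=H(\zeta)=I(\zeta;Y_2^n|\xi,\nu^n)$. Their sum is
\[
H(\xi+\zeta)+n\ln m-\E c(\xi,\zeta)+O(\eps^2n).
\]

\textit{Converse.}
For a code of length $n$, let $U=(W_1,\sigma^n)$. Let $\bar D$ be the average over $U$ of the conditional divergence of $T^n$ from $T_0^n$. Receiver 1 sees $\sigma_i$ whenever $a_i=0$, so (\ref{shearer}) gives
\begin{align*}
H(Y_1^n|W_1)&=I(\sigma^n;Y_1^n|W_1)+H(T^n|U)\\
&\ge\tfrac1{k+1}H(\sigma^n|W_1)+H(T^n|U).
\end{align*}
By Fano's inequality and (\ref{HT}), up to $o(n)$,
\[
nR_1\le\tfrac{n\ln2}{k+1}+\bar D-\tfrac1{k+1}H(\sigma^n|W_1).
\]
Since $(X_1^n,Y_2^n)$ determines $Y_3^n=X_2^n$, we also have, up to $o(n)$,
\begin{align*}
n(R_2+R_3)\le{}&I(X_1^n,X_2^n;Y_2^n|W_1)\\
\le{}&H(\sigma^n|W_1)+H(\xi+\zeta|U)+n\ln m\\
&-\E c(\xi,\zeta)+O(\eps^2n).
\end{align*}
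Add these with weights $\lambda$ and $1$. As $\lambda\ge k+1$, the terms in $H(\sigma^n|W_1)$ can be dropped. Given $U$, the vectors $\xi$ and $\zeta$ are independent, so the remaining nonconstant terms are an average of values of $\Phi$. This average is at most $n\Phi^*$. \hfill\IEEEQED

\section{Proof of Lemma \ref{disc}}\label{appD}
Let $\xi,\zeta\in\mathcal A^N$ be independent, with means $\bar\xi,\bar\zeta$ and covariances $K,K'$. Let $U_\delta$ be independent and uniform on $[-\delta/2,\delta/2]^N$. Denote by $\Delta'$ the divergence of $\xi+\zeta+U_\delta-\bar\xi-\bar\zeta$ from $\mathcal N(0,Q)$. Since $h(\xi+\zeta+U_\delta)=H(\xi+\zeta)+N\ln\delta$, expanding $\Delta'$ gives
\begin{align}
\Phi={}&nc_0-\Delta'+\lambda D(T^n\|T_0^n)+\tfrac\eps4\tr M(Q-K')\notag\\
&-c(\bar\xi,\bar\zeta)+O(\delta^2N).\label{phi}
\end{align}

\textit{Upper bound.}
We compare the auxiliary channel with the Gaussian channel $x\mapsto\sqrt\eps\,x+G$, using the $\chi^2$ criterion of \cite{MP}. For laws $p,p'$ on $\mathcal A^d$, put
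\begin{gather*}
u=\sqrt\eps\,(\E_px-\E_{p'}x),\quad B=\eps(\E_pxx^T-\E_{p'}xx^T),\\
v=\|u\|^2+\tfrac12\|B\|_F^2=\|\E_p\varphi-\E_{p'}\varphi\|^2.
\end{gather*}
The $\chi^2$ divergence between the auxiliary outputs is
\[
\gamma\sum_{a=1}^k\frac{(\E_p\varphi_a-\E_{p'}\varphi_a)^2}{1-\beta^2(\E_{p'}\varphi_a)^2}\le\gamma\big(1+O(\sqrt\eps)\big)v.
\]
For the Gaussian outputs, use the test function
\[
\psi(y)=\langle u,y\rangle+\tfrac12(y^TBy-\tr_dB).
\]
Given $z=\sqrt\eps\,x$, it has mean $\langle u,z\rangle+\frac12z^TBz$ and variance $\|u+Bz\|^2+\frac12\|B\|_F^2$, where $\|z\|=O(\eps^{1/4})$. So $\E_p\psi-\E_{p'}\psi=v$ and $\E_{p'}\psi^2\le(1+O(\eps^{1/4}))v$. By Cauchy--Schwarz, the Gaussian $\chi^2$ divergence is at least $(1-O(\eps^{1/4}))v$. Since $\gamma\le1-\eps^{1/8}$, it is at least the auxiliary one, for all $p,p'$.

The same order holds for relative entropy, by the identity
\[
D(P\|P')=\int_0^1\chi^2\big(P\,\|\,sP+(1-s)P'\big)\frac{ds}{1-s}.
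\]
It extends to $n$ uses by replacing one channel at a time and applying the chain rule, conditioned on the other outputs. Thus
\[
D(T^n\|T_0^n)\le D(\sqrt\eps\,\xi+G\|G)=D_\eps+\tfrac\eps2\|\bar\xi\|^2.
\]
In (\ref{phi}), the mean term is absorbed by $c(\bar\xi,\bar\zeta)\ge\frac12\|\bar\xi\|^2$. Adding the noise $Z$ shows that $\Delta'\ge\Delta$, where $\Delta$ refers to the pair $(\xi,\zeta+U_\delta)$. By (\ref{psi}),
\[
\Phi\le nc_0+\Psi(\xi,\zeta+U_\delta)+O(\delta^2N),
\]
and Theorem \ref{ext} gives the upper bound.

\textit{Lower bound.}
Fix $n$ and $0\preceq K_0\preceq Q$, and let $\eta=\sqrt\eps$. Take independent centered Gaussians $G_1,G_2,G_3$ with covariances
\[
(1-\eta)K_0,\qquad(1-\eta)(Q-K_0),\qquad\eta Q.
\]
For $j=1,2$, form $\hat G_j$ by clipping each coordinate to $[-L/2,L/2]$ and rounding it at random, independently and without bias, to an adjacent point of $\delta\mathbb Z$. Let $[\cdot]$ denote rounding to the nearest point of $\delta\mathbb Z^N$, and form $\hat G_3$ by clipping $[G_3]$ to the same range. Set
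\[
\xi=\hat G_1,\qquad\zeta=\hat G_2+\hat G_3.
\]
Both are centered. Gaussian tail bounds give $\E\|\hat G_j-G_j\|^2=O(\delta^2N)$, so each covariance changes by $O(\delta N)$ in trace norm. Therefore
\begin{gather}
\|K-K_0\|_1+\|Q-K'-K_0\|_1=O(\eta N),\label{close}\\
\|K+K'-Q\|_1=O(\delta N).\label{close2}
\end{gather}
Clipping is 1-Lipschitz, so the Gaussian Poincar\'e inequality gives $\|K\|\le1+\delta^2\le2$.

We first bound $\Delta'$. Let $S=\hat G_1+\hat G_2$. By convexity of divergence,
\[
D(S+G_3\|G_1+G_2+G_3)=O(\delta^2N/\eta).
\]
The second law is $\mathcal N(0,Q)$, and the covariance of the first is within $O(\delta N)$ of $Q$ in trace norm. Since $S+[G_3]=[S+G_3]$,
\begin{align*}
H(S+[G_3])+N\ln\delta&\ge h(S+G_3)\\
&\ge\tfrac n2\ln\det(2\pi eQ)-O(\delta N).
\end{align*}
Each coordinate of $([G_3]-\hat G_3)/\delta$ is an integer with mean absolute value $O(\delta^2)$, and hence has entropy $O(\delta)$. So $H(\xi+\zeta)\ge H(S+[G_3])-O(\delta N)$. With (\ref{close2}), this yields $\Delta'=O(\eps^2N)$.

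Next we bound the divergence at receiver 1. Let $\xi_i\in\mathbb R^d$ be the input at time $i$, and let $K_{ij}=\E\xi_i\xi_j^T$. The chain rule and Pinsker's inequality give
\[
D(T^n\|T_0^n)\ge\frac\gamma2\sum_i\E\big\|\E[\varphi(\xi_i)|T^{i-1}]\big\|^2.
\]
By Jensen's inequality, the quadratic entries of $\varphi$ contribute at least $\frac{\eps^2}2\|K_{ii}\|_F^2$ to the $i$th term.

For the linear entries, let $y_j\in\mathbb R^d$ be $\sqrt{k+1}\,b_j$ times the $a_j$th unit vector if $1\le a_j\le d$, and zero otherwise. Given $\xi$, the $y_j$ are independent, with means $\sqrt{\gamma\eps}\,\xi_j$ and second moment matrices $I_d$. Their joint covariance is therefore at most $I+\gamma\eps K\preceq(1+2\eps)I$. Comparison with the best linear estimator of $\xi_i$ from $y^{i-1}$ gives
\[
\E\big\|\E[\xi_i|T^{i-1}]\big\|^2\ge\frac{\gamma\eps}{1+2\eps}\sum_{j<i}\|K_{ij}\|_F^2.
\]
Adding the two contributions,
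\[
D(T^n\|T_0^n)\ge\frac{\gamma^2}{1+2\eps}\cdot\frac{\eps^2}4\tr K^2.
\]
Now (\ref{phi}) and (\ref{close}) give
\[
\Phi\ge nc_0+\tfrac\eps4\tr(K_0^2+MK_0)-O(\eps^{9/8}N).
\]
Dividing by $n$ and taking the supremum over $n$ and $K_0$ completes the proof. \hfill\IEEEQED

\begin{thebibliography}{99}
\bibitem{KM} J. K\"orner and K. Marton, ``Comparison of two noisy channels,'' in \textit{Topics in Information Theory}, North-Holland, 1977, pp. 411--423.
\bibitem{CEG} M. Costa and A. El Gamal, ``The capacity region of the discrete memoryless interference channel with strong interference,'' \textit{IEEE Trans. Inf. Theory}, vol. 33, no. 5, 1987.
\bibitem{NXY} C. Nair, L. Xia and M. Yazdanpanah, ``Sub-optimality of Han--Kobayashi achievable region for interference channels,'' in \textit{Proc. IEEE ISIT}, 2015.
\bibitem{HLL} M. Huang, Y. Liu and Y. Liu, ``Sub-optimality of Marton's inner bound for the two-receiver broadcast channel,'' arXiv:2608.19869.
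\bibitem{LE} Y. Liu and E. Erkip, ``On a class of discrete memoryless broadcast interference channels,'' in \textit{Proc. IEEE ISIT}, 2012, arXiv:1206.4498.
\bibitem{LEj} Y. Liu and E. Erkip, ``Capacity and rate regions of a class of broadcast interference channels,'' arXiv:1508.00169.
\bibitem{SP} X. Shang and H. V. Poor, ``On the capacity of type I broadcast-Z-interference channels,'' \textit{IEEE Trans. Inf. Theory}, vol. 57, no. 5, 2011.
\bibitem{W} R. Wydaeghe, ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.
\bibitem{MIP} Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen, ``$\mathrm{MIP}^*=\mathrm{RE}$,'' arXiv:2001.04383.
\bibitem{AZ} E. Abbe and L. Zheng, ``A coordinate system for Gaussian networks,'' \textit{IEEE Trans. Inf. Theory}, vol. 58, no. 2, 2012.
\bibitem{Li} C. T. Li, ``First-order theory of probabilistic independence and single-letter characterizations of capacity regions,'' arXiv:2108.07324.
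\bibitem{MSS} L. Man\v{c}inska, P. Spaas and T. Spirig, ``Gap-preserving reductions and RE-completeness of independent set games,'' arXiv:2505.05253.
\bibitem{CCT} R. Cleve, E. Culf and A. Taller, ``XOR games at full tilt: The hardness of binary nonlocal games,'' arXiv:2607.06876.
\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \textit{IEEE Trans. Inf. Theory}, vol. 51, no. 4, 2005.
\bibitem{PP} M. Payar\'o and D. P. Palomar, ``Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels,'' \textit{IEEE Trans. Inf. Theory}, vol. 55, no. 8, 2009.
\bibitem{GA} A. Gohari and V. Anantharam, ``Evaluation of Marton's inner bound for the general broadcast channel,'' \textit{IEEE Trans. Inf. Theory}, vol. 58, no. 2, 2012.
\bibitem{MP} A. Makur and Y. Polyanskiy, ``Comparison of channels: Criteria for domination by a symmetric channel,'' \textit{IEEE Trans. Inf. Theory}, vol. 64, no. 8, 2018.
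\end{thebibliography}
\end{document}
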